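# Guaranteed Gains from Auxiliary Data in Kernel Density Estimation with an Unknown Conditional Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a square integrable density on $R^p$ from $m$ direct observations, at least two of them paired with an auxiliary variable, together with further observations of that variable alone. Sengupta, Bandyopadhyay and Bose (2009) obtained smaller integrated mean squared error than that of the ordinary kernel estimator, assuming a normal population, a normal kernel and a known conditional density. We reach this conclusion without these three assumptions, for any square integrable probability kernel and any non-random bandwidth. If the auxiliary variable is grouped into $d$ strata, our estimator secures, at every joint distribution, a fraction $1-O(d\,m^{-p/(p+2)})$ of the gain of the best control variate based on those strata. Nothing has to be subtracted from this bound. For the normal kernel and comparable sample sizes, we show that the threshold $d\asymp m^{p/(p+2)}$ is sharp among all estimators. In that setting we also find the order of the best guaranteed fraction when the strata are balanced and no more numerous than the pairs, and when the auxiliary variable is not grouped.

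## 1 Introduction

An expensive measurement $Y$ often has a cheap companion $X$. A laboratory may assay a few specimens and screen many more. An analyst who wants the density of $Y$ would like to use the extra values of $X$, but does not know how informative they are. Learning the dependence has a cost, which can exceed the benefit. We ask how much of the benefit can be guaranteed at a given sample size, whatever the population.

Kernel estimation from incomplete data goes back to Titterington and Mill (1983), and Hazelton (2000) treated a marginal density in the bivariate case. Sengupta, Bandyopadhyay and Bose (2009), hereafter SBB, gave an exact multivariate comparison. Their Theorems 3(i) and 4 show that an imputation estimator has smaller integrated mean squared error (IMSE) than the kernel estimator based on the $Y$ sample. The population and the kernel are normal, and the imputation uses the true conditional density of $Y$ given $X$.

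The closest later work is that of Cannings and Fan (2022). They add a control variate to the complete-case kernel estimator and obtain an asymptotic improvement under smoothness conditions. Their exact finite sample improvement uses weights that depend on the population. For linear functionals, efficient corrections of this type are developed by Robins, Rotnitzky and Zhao (1994), Zhang, Brown and Cai (2019) and Berrett (2024), with guarantees that are asymptotic or carry remainder terms. Such remainders matter. Mani et al. (2025) show, for a mean, that the usual estimated control variate increases the risk when the dependence is weak.

In this article the cost of learning the dependence is paid for by a second correction, which exploits the bias of the kernel estimator. Several earlier results bear on such a correction. Cline (1988) characterized the kernel estimators that are admissible among kernel estimators, and the normal kernel gives one of them. West (1991) showed that common kernel estimators are not coherent predictive densities. Muandet et al. (2016) studied Stein shrinkage of kernel means. Our problem requires the size of the improvement that is available uniformly over all densities. For the normal kernel we determine its order, and show that it fixes the number of strata that can be used at no risk.

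We use the general data type of SBB, with values missing completely at random. There are three independent samples:

(i) pairs $(X_i,Y_i)$, $1\le i\le n$, from the joint distribution;

(ii) observations $X_{n+1},\dots,X_{n+n_X}$ from the marginal distribution of $X$;

(iii) observations $Y_{n+1},\dots,Y_{n+n_Y}$ from the marginal distribution of $Y$.

We assume $n\ge2$, $n_X\ge1$ and $n_Y\ge0$, and write $m=n+n_Y$. The vector $X$ may have any dimension. By a *law* we mean any joint distribution under which $Y$ has a density $f\in L^2(R^p)$.

Section 2 gives the estimator and its finite sample guarantee. Section 3 gives matching limits on all estimators and a large sample consequence. Section 4 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Estimation of the marginal density

Norms and inner products are those of $L^2(R^p)$. Let $K\in L^2(R^p)$ be a probability density, let $h>0$ be non-random, and put $K_h=h^{-p}K(\cdot/h)$. The ordinary estimator, and the gain of a competitor $f^*$ over it, are

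$$\hat f=\frac1m\sum_{i=1}^mK_h(\cdot-Y_i),\qquad \Delta(f^*)=E\|\hat f-f\|^2-E\|f^*-f\|^2 .$$

We write

$$\kappa=\|K_h\|^2=h^{-p}\|K\|^2,\qquad \nu=\frac{nn_X}{n+n_X},\qquad V=m^{p/(p+2)}.$$

For random elements of $L^2$, $\operatorname{Cov}(Z,Z')=E\langle Z-EZ,Z'-EZ'\rangle$ and $\operatorname{Var}Z=\operatorname{Cov}(Z,Z)$.

### 2.1 The oracle gain

Fix a partition of the space of $X$ into $d$ nonempty Borel strata, and let $U_i\in\{1,\dots,d\}$ be the stratum of $X_i$. Put

$$q_u=P(U=u),\qquad \mu_u=E\{K_h(\cdot-Y)\mid U=u\},\qquad \mu=K_h*f.$$

Strata of probability zero are omitted from sums. Each map $w:\{1,\dots,d\}\to L^2$ gives a control variate

$$A[w]=\frac\nu m\Big\{\frac1{n_X}\sum_{j=n+1}^{n+n_X}w(U_j)-\frac1n\sum_{i=1}^nw(U_i)\Big\}.$$

Independence of the sampling units gives

$$E\langle f-\hat f,A[w]\rangle=\frac{\nu}{m^2}\operatorname{Cov}\{\mu_U,w(U)\},\qquad E\|A[w]\|^2=\frac{\nu}{m^2}\operatorname{Var}w(U).\tag{2.1}$$

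Hence $\Delta(\hat f+A[w])$ is largest at $w(u)=\mu_u$, where it equals the *oracle gain*

$$G=\frac{\nu}{m^2}\sum_uq_u\|\mu_u-\mu\|^2 .$$

Without grouping, the same calculation gives $G_\infty=\nu m^{-2}\operatorname{Var}E\{K_h(\cdot-Y)\mid X\}$. We have $G\le G_\infty\le\kappa/m$.

### 2.2 An estimator computed from the data alone

We estimate $\mu_u$ by the standard device of cross-fitting. Let $r=\lfloor n/2\rfloor$. For $i>r$ the training set is the first $r$ pairs, and for $i\le r$ it is the last $r$ pairs. Let $\hat\mu^{(i)}(u)$ be the average of $K_h(\cdot-Y_l)$ over the training pairs in stratum $u$. If there are none, average over all the training pairs. Define

$$A=\frac{\nu}{mn}\sum_{i=1}^n\Big\{\frac1{n_X}\sum_{j=n+1}^{n+n_X}\hat\mu^{(i)}(U_j)-\hat\mu^{(i)}(U_i)\Big\}.\tag{2.2}$$

The second correction is supplied by the following lemma, whose proof constructs it.

**Lemma 1** *There is a constant $c_K>0$, depending only on $K$, with the following property. For every $m\ge2$ and $h>0$ there is an $L^2$-valued statistic $D$ of $Y_1,\dots,Y_m$ such that, for every density $f\in L^2$,*

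$$E\langle f-\hat f,D\rangle\ge E\|D\|^2+\delta,\qquad \delta=c_K\frac{\kappa V}{m^2}.\tag{2.3}$$

For a chosen $\theta\in(0,1)$, our estimator is

$$\tilde f=\hat f+\theta D+sA,\qquad s=\min\Big\{1,\Big(\frac{\theta c_KV}{22d}\Big)^{1/2}\Big\}.\tag{2.4}$$

### 2.3 Finite sample comparison

A stratum contributes only if the training sample is likely to meet it. Accordingly, let

$$G_*=\frac{\nu}{m^2}\sum_uq_u\{1-(1-q_u)^{r-1}\}\|\mu_u-\mu\|^2 .$$

If $n\ge4$, then $G_*>0$ whenever $G>0$.

**Theorem 1** *Let $K$ be any square integrable probability density and $h>0$. Let $n\ge2$, $n_X\ge1$, $n_Y\ge0$ and $\theta\in(0,1)$. The estimator (2.4) has the following properties at every law.*

*(i) Its IMSE is strictly smaller than that of $\hat f$. More precisely,*

$$\Delta(\tilde f)\ge(1-\theta)\,s\,G_*+\theta\delta .$$

*(ii) If $d\le\theta c_K\,m^{p/(p+2)}/22$, then*

$$\Delta(\tilde f)\ge(1-\theta)\,G+\theta c_K\|K\|^2h^{-p}m^{-(p+4)/(p+2)} .$$

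Part (i) gives the conclusion of Theorems 3(i) and 4 of SBB for arbitrary laws and kernels, by an estimator that does not know the conditional density. Part (ii) guarantees the fraction $1-\theta$ of the oracle gain, however weak the dependence is.

## 3 Large sample results

The next theorem applies to every estimator computed from the three samples.

**Theorem 2** *Let $K$ be the standard normal density on $R^p$, and fix $C_0\ge1$. There are positive constants $c,C,m_0$, depending only on $p$ and $C_0$, such that the following hold for $m\ge m_0$ and $h>0$.*

*(i) There is a prior on laws with $X$ independent of $Y$ under which every estimator has average gain at most $C\kappa V/m^2$.*

*(ii) Suppose $n,n_X\in[m/C_0,C_0m]$ and $V\le d\le m^2/V$. There is a prior on laws with $\min_uq_u\ge1/(2d)$ under which every estimator has average gain at most $C\kappa V/m^2$, while the average of $G$ is at least $c\kappa(dV)^{1/2}/m^2$.*

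By part (i) and Theorem 1, the largest gain that can be guaranteed at all laws has exact order $h^{-p}m^{-(p+4)/(p+2)}$ for the normal kernel.

Let $\lambda(d)$ be the supremum of those $\lambda\in[0,1]$ for which some estimator has $\Delta\ge\lambda G$ at every law. Define $\lambda_{\rm bal}(d)$ in the same way, but require the inequality only at *balanced* laws, those with $\min_uq_u\ge1/(2d)$. Define $\lambda_\infty$ using all laws and $G_\infty$ in place of $G$.

**Corollary 1** *Let $K$ be standard normal, $n,n_X\in[m/C_0,C_0m]$, and $m$ sufficiently large. With constants depending only on $p$ and $C_0$:*

*(i) $1-Cd/V\le\lambda(d)\le C\max\{(V/d)^{1/2},V/m\}$. Thus, as $m\to\infty$, $\lambda(d)\to1$ if $d/m^{p/(p+2)}\to0$, and $\lambda(d)\to0$ if $d/m^{p/(p+2)}\to\infty$.*

*(ii) $\lambda_{\rm bal}(d)\asymp\min\{1,(m^{p/(p+2)}/d)^{1/2}\}$ for $d\le n$.*

*(iii) $\lambda_\infty\asymp m^{-2/(p+2)}$.*

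**Remark 1** Theorem 2 also explains why our benchmark is $G$ and not the gain of the SBB estimator. That estimator averages the $m$ observed kernels with the $n_X$ true conditional expectations of the missing kernels. If $X$ is independent of $Y$ and $n_X=m$, its gain is $3(\kappa-\|\mu\|^2)/(4m)$, although $X$ carries no information. Under the prior of Theorem 2(i), $\|\mu\|^2$ has average $O(\kappa/V)$, by (A.9) below. So no estimator computed from the data can secure more than a fraction $O(m^{-2/(p+2)})$ of the SBB gain at all laws.

At a fixed law, grouping costs nothing in the limit.

**Corollary 2** *Let $K$ be as in Theorem 1, and fix a law with a conditional density $f_{Y|X}$. Let $m\to\infty$ and $h\to0$. Use nested partitions that generate the Borel sets and satisfy $d=o(V)$, and take $\theta=22d/(c_KV)$ once this is less than one. Then*

$$\liminf\frac{m^2}{\nu}\Delta(\tilde f)\ge\int\operatorname{Var}\{f_{Y|X}(y\mid X)\}\,dy ,$$

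*where the right side may be infinite.*

## 4 Discussion

Learning $d$ conditional distributions costs at most a constant times $\kappa d/m^2$ in IMSE. Lemma 1 recovers an amount of order $\kappa V/m^2$ at every density. Comparing the two gives the threshold $d\asymp V$, and Theorem 2 shows that no other method moves it for the normal kernel and comparable sample sizes.

The results have several limits. The constant $c_K$ has not been optimized and may be small, so we make no claim about the numerical size of the gain in moderate samples. The bandwidth and the strata are not chosen from the data. The priors in Theorem 2 depend on $m$ and $h$, and more may be attainable over a fixed smoothness class. The benchmark $G$ is the best gain from the control variates $A[w]$; when $n_Y>0$, an oracle could also reweight the paired and unpaired values of $Y$. Finally, for unbalanced strata we have located the threshold, but have not determined the exact order of $\lambda(d)$ throughout the range above it.

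## Appendix

Rescaling $Y$ by $h$ multiplies every squared norm and inner product by the same power of $h$, so the proofs of Lemma 1 and Theorem 2 take $h=1$. Put $L=m^{1/(p+2)}$, so that $V=L^p$ and $m=L^2V$. We write $\mathcal F\psi(t)=\int e^{it\cdot y}\psi(y)dy$, $k=\mathcal FK$ and $\varphi=\mathcal Ff$. The empirical characteristic function of $Y_1,\dots,Y_m$ is $\varphi_m$. Integrals over frequencies are with respect to $dt/(2\pi)^p$. The positive constants $c,C$ may change from line to line and depend only on $K$, and in Theorem 2(ii) on $C_0$. Other notation is local to each proof.

**Proof of Lemma 1.** Recall that $E|\varphi_m|^2=|\varphi|^2+(1-|\varphi|^2)/m\ge1/m$.

Suppose first that the odd part $K_o$ of $K$ is nonzero, and take $D=-(2m)^{-1}\sum_iK_o(\cdot-Y_i)$. Plancherel's identity gives

$$E\langle f-\hat f,D\rangle=\tfrac12\int(\operatorname{Im}k)^2E|\varphi_m|^2=2E\|D\|^2 .$$

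So $E\langle f-\hat f,D\rangle-E\|D\|^2\ge\|K_o\|^2/(4m)$, which suffices because $V\le m$.

From now on $K$ is even, so $k$ is real. We have

$$1-k(t)\ge c\min(|t|^2,1).\tag{A.1}$$

Near zero this follows by restricting $\int(1-\cos t\cdot y)K(y)dy$ to a ball of positive mass. Elsewhere it follows from continuity, from $k(t)<1$ for $t\ne0$, and from $k(t)\to0$ at infinity. Define

$$Q=1+m\int k^2(1-k)|\varphi|^2 .$$

Splitting the frequencies at $|t|=1/L$, as in the inequality of Nash (1958), gives

$$\|K*f\|^2\le CL^{-p}+CL^2(Q-1)/m\le CQ/V.\tag{A.2}$$

Steps 1–4 treat all large $m$, and Step 5 treats the remaining values.

*Step 1: construction.* Write $\bar\psi=K*\psi$ and $\psi_z=\psi(\cdot-z)$. Let $P\psi=\int\psi f$ and $P_m\psi=m^{-1}\sum_i\psi(Y_i)$.

Choose $\rho>0$ with $k\ge1/2$ on $\{|t|\le8\rho\}$. Choose $\rho'\in(0,\rho]$ with

$$\min_{|t|\le\rho'}k>\max_{2\rho\le|t|\le3\rho}k .$$

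Let $\mathcal F\alpha$ and $\mathcal F\beta$ be the indicators of $\{2\rho\le|t|\le3\rho\}$ and $\{\rho'/2\le|t|\le\rho'\}$. Put $\omega=\alpha\bar\beta-\bar\alpha\beta$. Then

$$\mathcal F\omega(t)=\int\mathcal F\alpha(t')\,\mathcal F\beta(t-t')\{k(t-t')-k(t')\}\,dt'$$

is bounded, nonnegative, nonzero and supported in $\{\rho\le|t|\le4\rho\}$. Define $\gamma$ by $\mathcal F\gamma=\mathcal F\omega/(1-k)$. Then

$$\gamma-\bar\gamma=\omega,\qquad c_0:=\langle\bar\gamma,\omega\rangle=\int\frac{k(\mathcal F\omega)^2}{1-k}>0 .$$

These functions are real, even, bounded and square integrable. Put $\chi=\alpha^2+\beta^2+\omega^2+\bar\gamma^2$.

If $\psi$ is one of $\alpha,\beta,\omega,\gamma$ or its convolution with $K$, then $|\mathcal F\psi|^2\le Ck^2(1-k)$. Also $\mathcal F\chi$ is bounded and supported in $\{|t|\le8\rho\}$, so $|\mathcal F\chi|^2\le Ck^2$. Using (A.2), we obtain

$$\int E(P_m\psi_z)^2dz\le\frac{CQ}m,\qquad\int E(P_m\chi_z)^2dz\le\frac{CQ}V.\tag{A.3}$$

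The same bounds hold with $P$ in place of $P_m$.

Let $\tau=\Lambda L$, where the constant $\Lambda\ge1$ is chosen below, and let $\sigma(x)=\max\{-\tau,\min(x,\tau)\}$. Define

$$S_i(z)=\sigma\Big(\sum_{j\ne i}\omega_z(Y_j)\Big),\qquad J_0(z)=\frac1{m^2}\sum_iS_i(z),$$

$$J_\psi(z)=\frac1m\sum_iS_i(z)\{\psi_z(Y_i)-P_m\bar\psi_z\},$$

and set

$$F=\alpha*J_\beta-\beta*J_\alpha-\gamma*J_0 .$$

*Step 2: an exact identity.* Put $e(\psi)=\langle f-\hat f,\psi\rangle=P\psi-P_m\bar\psi$. Then

$$\langle f-\hat f,F\rangle=\int\{e(\alpha_z)J_\beta(z)-e(\beta_z)J_\alpha(z)-e(\gamma_z)J_0(z)\}\,dz .$$

Fix $z$ and suppress it. We have $\psi(Y_m)-P_m\bar\psi=e(\psi)+\psi(Y_m)-P\psi$, and $S_m$ is independent of $Y_m$. The products $e(\alpha)e(\beta)$ cancel, so exchangeability gives

$$\begin{aligned}E\{e(\alpha)J_\beta-e(\beta)J_\alpha\}&=E\big[S_m\{e(\alpha)(\beta(Y_m)-P\beta)-e(\beta)(\alpha(Y_m)-P\alpha)\}\big]\\&=\frac{ES_m}{m}\{P\omega-P\alpha\,P\bar\beta+P\bar\alpha\,P\beta\}.\end{aligned}$$

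Since $Ee(\gamma)=P\omega$, we also have

$$E\{e(\gamma)J_0\}=\frac1m\Big[ES_m\,P\omega-\frac{m-1}m\operatorname{Cov}\{\bar\gamma(Y_1),S_m\}\Big].$$

Subtracting and integrating,

$$mE\langle f-\hat f,F\rangle=\int\Big[\frac{m-1}m\operatorname{Cov}\{\bar\gamma(Y_1),S_m\}-ES_m\,(P\alpha\,P\bar\beta-P\bar\alpha\,P\beta)\Big]dz.\tag{A.4}$$

*Step 3: a lower bound for the inner product.* By (A.3) and $|S_m|\le\tau$, the second term in (A.4) contributes at most $C\tau Q/m$ in absolute value.

For the first term, put $W=\sum_{j=2}^{m-1}\omega(Y_j)$ and $\zeta=S_m-\sigma(W)$. The variable $\zeta$ lies between $0$ and $\omega(Y_1)$. It equals $\omega(Y_1)$ unless $|W|+\|\omega\|_\infty>\tau$. Hence

$$|\zeta|\le|\omega(Y_1)|,\qquad|\zeta-\omega(Y_1)|\le|\omega(Y_1)|\,(|W|+C)/\tau .$$

As $W$ is independent of $Y_1$,

$$\operatorname{Cov}\{\bar\gamma(Y_1),S_m\}\ge P(\bar\gamma\omega)-\frac{P\chi\,(E|W|+C)}\tau-|P\bar\gamma|\,P|\omega| .$$

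Integrate over $z$. The first term gives $c_0$. We have

$$\int EW^2dz\le m\|\omega\|^2+m^2\int(P\omega_z)^2dz\le CmQ$$

and $\int P\chi_z\,dz=\int\chi$. By Cauchy–Schwarz and (A.3), the second term therefore contributes at most $C(LQ+1)/\tau\le CQ/\Lambda$. The third contributes at most $C(Q/m)^{1/2}$, because $\|f*|\omega|\|\le\|\omega\|$. Thus

$$mE\langle f-\hat f,F\rangle\ge\frac{c_0}2-CQ\Big(\frac1\Lambda+\frac1{\sqrt m}+\frac{\Lambda L}m\Big),\tag{A.5}$$

with $C$ independent of $\Lambda$.

A linear term absorbs the error in (A.5). Indeed,

$$mE\langle f-\hat f,K*\hat f\rangle=Q-1-\int k^3(1-|\varphi|^2)\ge Q-1-\|K\|^2 .$$

Put $\eta=c_0/\{2(1+\|K\|^2)\}$ and $H=F+\eta K*\hat f$. Choose first $\Lambda$ and then $m_1$, depending only on $K$, so that the error term in (A.5) is at most $\eta Q/2$ for $m\ge m_1$. For such $m$,

$$E\langle f-\hat f,H\rangle\ge\frac{\eta Q}{2m}.\tag{A.6}$$

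*Step 4: the norm of $H$.* Let $S=\sigma(mP_m\omega)$, so that $|S_i-S|\le|\omega(Y_i)|$. For $\psi=\alpha$ or $\beta$, writing $S_i=S+(S_i-S)$ gives

$$|J_\psi|\le\tau|P_m(\psi-\bar\psi)|+P_m\chi+C|P_m\bar\psi| .$$

Also $|J_0|\le|P_m\omega|+m^{-1}P_m|\omega|$. Convolution with $\alpha$, $\beta$ or $\gamma$ is bounded on $L^2$, and

$$E\|K*\hat f\|^2\le E\|\hat f\|^2\le\|K*f\|^2+\|K\|^2/m .$$

By (A.2) and (A.3), $E\|H\|^2\le C_1L^2Q/m$, with $C_1$ depending only on $K$. Take $D=\eta H/(4C_1L^2)$. Then (A.6) gives

$$E\langle f-\hat f,D\rangle-E\|D\|^2\ge\frac{\eta^2Q}{16C_1L^2m}\ge\frac{\eta^2}{16C_1}\frac V{m^2}.$$

*Step 5: the values $2\le m<m_1$.* There are finitely many such $m$. For each, it suffices to find a statistic $H$ of bounded norm for which $E\langle f-\hat f,H\rangle$ is a positive constant not depending on $f$. A small multiple of $H$ then serves as $D$.

Put $\epsilon=\varphi-k\varphi_m=\mathcal F(f-\hat f)$. Consider frequencies with $t_1+t_2+t_3=0$ and $k_j=k(t_j)\in(0,1)$. Set

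$$a_j=1-(1-2/m)k_j,\qquad b_j=1-(1-1/m)k_j,\qquad x_j=\frac{k_j}{mb_j}.$$

Then $x_j\in(0,1)$ is strictly increasing in $k_j$, and $k_j/(ma_j)=x_j/(1+x_j)$. Let $N(t_2,t_3)$ be the average of $\exp(it_2\cdot Y_l+it_3\cdot Y_{l'})$ over $l\ne l'$. Separating equal and unequal indices gives

$$E\{\epsilon(t_j)\varphi_m(-t_j)\}/b_j=|\varphi(t_j)|^2-x_j,$$

$$E\{\epsilon(t_1)N(t_2,t_3)\}/a_1=\prod_{j=1}^3\varphi(t_j)-\frac{x_1}{1+x_1}\{|\varphi(t_2)|^2+|\varphi(t_3)|^2\}.$$

Therefore

$$\Xi(t_1,t_2,t_3)=\frac{\epsilon(t_1)N(t_2,t_3)}{a_1}+\frac{x_1}{1+x_1}\sum_{j=2}^3\frac{\epsilon(t_j)\varphi_m(-t_j)}{b_j}$$

has mean $\prod_j\varphi(t_j)-x_1(x_2+x_3)/(1+x_1)$. It follows that

$$E\{\Xi(t_2,t_1,t_3)-\Xi(t_1,t_2,t_3)\}=\frac{(x_1-x_2)(x_3-x_1x_2)}{(1+x_1)(1+x_2)},\tag{A.7}$$

which does not involve $f$.

For $t_0\ne0$, the numbers $k(2^{-j}t_0)$ are less than one and tend to one. So some $t$ has $0<k(2t)<k(t)<1$. At $(t_1,t_2,t_3)=(t,-2t,t)$, the numerator in (A.7) is $(x_1-x_2)x_1(1-x_2)>0$.

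Integrate the random difference in (A.7) over $(t_1,t_2)$ in a small closed ball about $(t,-2t)$. The result has the form $\int\epsilon\,\Theta$, where $\Theta$ is computed from the data, is uniformly bounded and has fixed compact support. Its real part is $\langle f-\hat f,H\rangle$, where $H(y)=\operatorname{Re}\int e^{it\cdot y}\Theta(t)\,dt$. This $H$ has the required properties. □

**Proof of Theorem 1.** Let $N_u$ be the number of training pairs in stratum $u$. Given $N_u\ge1$, the mean of $\hat\mu^{(i)}(u)$ is $\mu_u$. Given $N_u=0$, it is $(\mu-q_u\mu_u)/(1-q_u)$. Hence

$$\mu^*(u):=E\hat\mu^{(i)}(u)=\mu+\{1-(1-q_u)^{r-1}\}(\mu_u-\mu).$$

The factor in braces lies in $[0,1]$, so (2.1) gives

$$E\langle f-\hat f,A[\mu^*]\rangle=G_*,\qquad E\|A[\mu^*]\|^2\le G_* .$$

Two nonnegative functions of squared norm at most $\kappa$ are at squared distance at most $2\kappa$. We use this when $N_u=0$, and the variance bound $\kappa/N_u$ otherwise. This gives

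$$E\|\hat\mu^{(i)}(u)-\mu^*(u)\|^2\le E\|\hat\mu^{(i)}(u)-\mu_u\|^2\le E\frac{2\kappa}{N_u+1}\le\frac{2\kappa}{(r+1)q_u}\le\frac{4\kappa}{nq_u}.$$

Write $A-A[\mu^*]=R_1+R_2$, where $R_1$ collects the terms $i\le r$ of (2.2) and $R_2$ the others. Let $n_l$ be the number of terms in $R_l$.

The variable $R_l$ has conditional mean zero given its training set. It also has conditional mean zero given all units outside its training set. It is thus orthogonal to every function of a single sampling unit, and hence to $f-\hat f$ and $A[\mu^*]$. Conditioning on the training set,

$$E\|R_l\|^2\le\Big(\frac{\nu n_l}{mn}\Big)^2\Big(\frac1{n_X}+\frac1{n_l}\Big)\frac{4\kappa d}n\le\frac{n_l}n\cdot\frac{4\kappa d}{m^2},$$

where we used $1/\nu=1/n+1/n_X$ and $\nu\le n$. Consequently

$$E\langle f-\hat f,A\rangle=G_*,\qquad E\|A\|^2\le G_*+8\kappa d/m^2.\tag{A.8}$$

Since $\|\theta D+sA\|^2\le2\theta\|D\|^2+(1+\theta)s^2\|A\|^2$, (2.3) and (A.8) give

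$$\begin{aligned}\Delta(\tilde f)&=2E\langle f-\hat f,\theta D+sA\rangle-E\|\theta D+sA\|^2\\&\ge2\theta\delta+\{2s-(1+\theta)s^2\}G_*-16s^2\kappa d/m^2 .\end{aligned}$$

Now $2s-(1+\theta)s^2\ge(1-\theta)s$, and $22s^2\kappa d/m^2\le\theta\delta$ by the choice of $s$. This proves (i).

In (ii) we have $s=1$. As $q(1-q)^{r-1}\le1/r\le3/n$ for $q\in[0,1]$, we have $G-G_*\le6\kappa d/m^2$. Therefore

$$\Delta(\tilde f)\ge2\theta\delta+(1-\theta)G-22\kappa d/m^2\ge(1-\theta)G+\theta\delta.\qquad\square$$

**Proof of Theorem 2.** Expectations now include the prior. The posterior mean minimizes the average IMSE, so the average gain of any estimator is at most $E\|\hat f-E(f\mid\text{data})\|^2$. We show that this is $O(V/m^2)$. Bounding improvements through a nearly Bayes property is the classical method of Blyth (1951), and our integration by parts follows the idea of Stein (1981).

*Step 1: a prior for $f$.* Let $\Omega=[0,\lceil L\rceil]^p$, and extend functions on $\Omega$ by zero. Let $T$ be the positive operator $w\mapsto1_\Omega(K*w)$ on $L^2(\Omega)$, and put $K_y=1_\Omega K(y-\cdot)$. For $w\in L^2(\Omega)$,

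$$\mathcal D(w):=\langle w,(I-T)w\rangle=\int(1-k)|\mathcal Fw|^2\ge cL^{-2}\|w\|^2 .$$

Indeed, $|\mathcal Fw|^2\le|\Omega|\,\|w\|^2$, so the frequencies $|t|\le c/L$ carry at most half of $\|w\|^2$, and (A.1) applies to the others. In particular, $I-T$ is invertible.

Take a centred Gaussian field on $\Omega$ with covariance operator $\frac14T(I-T)^{-1}$. Its covariance function is

$$\tfrac14\{K(y-z)+\langle K_y,(I-T)^{-1}K_z\rangle\}.$$

This is smooth, so the field has continuous paths. Fix a smooth $\psi_0$ with compact support in $(0,1)^p$ and $\|\psi_0\|=1$, and put $g_0=L\psi_0(\cdot/L)$. Let $\xi$ be the field conditioned on $\langle\xi,g_0\rangle=0$. Define

$$g=g_0+\xi,\qquad f=\frac{g^2}{\|g\|^2},\qquad\rho=\frac m{\|g\|^2}=\frac m{m+\|\xi\|^2}.$$

Write $Z=O_*(x)$ if $(E|Z|^j)^{1/j}\le C_jx$ for every $j\ge1$, uniformly in $m$ and in the spatial arguments. We claim that, for all $y,z\in R^p$,

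$$\begin{gathered}\xi(y)=O_*(L^{1/2}),\qquad g(y)-g(z)=O_*(1+|y-z|),\qquad g(y)=O_*(L),\\ \|\xi\|^2=O_*(LV),\qquad1-\rho=O_*(1/L),\qquad f(y)=O_*(1/V).\end{gathered}\tag{A.9}$$

Conditioning decreases Gaussian variances, and

$$\langle v,(I-T)^{-1}v\rangle=\sup\{\langle v,w\rangle^2:\ w\in L^2(\Omega),\ \mathcal D(w)\le1\}.$$

So it is enough to bound $Tw$ and its increments when $\mathcal D(w)\le1$. For such $w$, Cauchy–Schwarz and $k(t)=e^{-|t|^2/2}$ give

$$|K*w|^2\le C\int\frac{k^2}{1-k+L^{-2}}\le CL,\qquad|\nabla K*w|^2\le\int\frac{|t|^2k^2}{1-k}\le C .$$

The first integral is bounded using $1-k\ge c\min(t_1^2,1)$.

Moreover $\|w-K*w\|^2\le\mathcal D(w)\le1$, and $w$ vanishes outside $\Omega$. Every $z\notin\Omega$ is the centre of a unit half-ball disjoint from $\Omega$. The gradient bound therefore gives $|K*w(z)|\le C$ at such points. Hence $|Tw(y)-Tw(z)|\le C(1+|y-z|)$ for all $y,z$.

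Since $|\nabla g_0|\le C$, this proves the first two statements in (A.9). The others follow from $|g_0|\le CL$, $\|g\|^2\ge m$ and Minkowski's inequality.

Taylor's formula also gives $|(I-T)g_0|\le C/L$. Thus $\langle g_0,Tg_0\rangle\ge m/2$ for large $m$.

*Step 2: proof of (i).* Give $X$ a fixed distribution, independent of $Y$. Up to a factor free of $f$, the likelihood is $\ell=\prod_{i\le m}f(Y_i)$.

Put $M(\psi)=\sum_{i\le m}\psi(Y_i)-m\int\psi f$. For bounded $v$ on $\Omega$, let $\partial_v$ denote differentiation with respect to $g$ in the direction $v$. Then

$$\partial_v\log\ell=2M(v/g),\qquad E\{M(v/g)^2\mid g\}\le\|v\|^2,\qquad M(1)=0.\tag{A.10}$$

The inequality remains valid when $v$ depends on $g$.

For $y\in\Omega$ define

$$\varkappa_y=\frac{Tg_0(y)}{\langle g_0,Tg_0\rangle},\qquad v_y=K_y-\varkappa_yTg_0,$$

$$Z_y=4\{(I-T)\xi(y)-\varkappa_y\langle(I-T)g_0,\xi\rangle\}.$$

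We have $|\varkappa_y|\le CL/m$, $|v_y(y)|\le C$ and $\int|v_y|\le C$.

Before conditioning, the covariance of the field at $x$ with $Z_y$ is $v_y(x)$. Since $\langle v_y,g_0\rangle=0$, conditioning leaves this covariance unchanged. Gaussian integration by parts therefore gives $E(Z_y\Phi)=E(\partial_{v_y}\Phi)$ under the prior.

Apply this with $\Phi=g(y)\ell/2$ and the data held fixed. This is permitted because $\|g\|^2\ge m$, so that $\Phi$ is smooth, and both $\Phi$ and its derivative are polynomially bounded in $\sup|\xi|$. Since $\ell\ge0$, its derivative vanishes wherever $\ell=0$. We conclude that

$$N_y=\tfrac12g(y)Z_y-g(y)M(v_y/g)-\tfrac12v_y(y)$$

has posterior mean zero.

For $y\in\Omega$,

$$m(\hat f-f)(y)=M(K_y)-2\rho\,g(y)\,(I-T)g(y)+\rho\int K(y-z)\{g(z)-g(y)\}^2dz .$$

Adding $N_y$, the sum $R_y=m(\hat f-f)(y)+N_y$ equals

$$\begin{aligned}R_y={}&M\Big(K_y\frac{g-g(y)}g\Big)+g(y)\varkappa_yM\Big(\frac{Tg_0-g}g\Big)\\&+\rho\int K(y-z)\{g(z)-g(y)\}^2dz+2(1-\rho)g(y)\,(I-T)g(y)\\&-2g(y)\,(I-T)g_0(y)-2g(y)\varkappa_y\langle(I-T)g_0,\xi\rangle-\tfrac12v_y(y).\end{aligned}$$

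We bound the seven terms using (A.9) and (A.10).

- The first has second moment at most $\int K(y-z)^2E\{g(z)-g(y)\}^2dz\le C$.
- The second has second moment at most $CL^2(L/m)^2LV=CL^{1-p}\le C$, because $\|Tg_0-g\|^2=O_*(LV)$.
- The third is $O_*(1)$.
- The fourth is $O_*(1)$, because $(I-T)g(y)=\int K(y-z)\{g(y)-g(z)\}dz=O_*(1)$.
- The fifth is $O_*(L\cdot L^{-1})=O_*(1)$.
- The sixth is $O_*\{L\cdot(L/m)\cdot VL^{-1/2}\}=O_*(L^{-1/2})$.
- The seventh is bounded.

Hence

$$\int_\Omega ER_y^2\,dy\le CV.\tag{A.11}$$

For $y\notin\Omega$ we have $g(y)=0$ and $m(\hat f-f)(y)=M(K_y)+\rho\int K_yg^2$. By the increment bound in (A.9), this has second moment at most $C\int_\Omega K(y-z)(1+|y-z|)^4dz$. Therefore

$$\int_{\Omega^c}m^2E(\hat f-f)^2(y)\,dy\le CV.\tag{A.12}$$

Conditional Jensen's inequality, (A.11) and (A.12) prove (i).

*Step 3: the bound on the gain in (ii).* Keep the prior for $g$. Divide $\Omega$ into unit cubes, now indexed by $z$, and let $w_z$ be the mass of $f$ in cube $z$. Then $w_z=O_*(1/V)$.

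Put $a=L^2(d/V)^{1/2}$. The assumptions give $a\ge1$ and $d\le aV$, and $d\ge2$ for large $m$. Let $\pi_z$ be independent Dirichlet$(a/d,\dots,a/d)$ vectors, independent of $g$. Define

$$q_{u|z}=P(U=u\mid Y=y)=\frac1{2d}+\frac{\pi_{zu}}2\qquad\text{for $y$ in cube $z$}.$$

Then $q_u=\sum_zw_zq_{u|z}\ge1/(2d)$. Given $U=u$, let $X$ have a fixed distribution on stratum $u$, independently of $Y$. If $z_i$ is the cube containing $Y_i$, the likelihood is

$$\ell=\prod_{i\le m}f(Y_i)\prod_{i\le n}q_{U_i|z_i}\prod_{j>n}q_{U_j}.$$

Only the first and last products depend on $g$. The integration by parts of Step 2 now shows that $N_y-\Psi_y$ has posterior mean zero, where

$$\Psi_y=\frac12\sum_{j>n}\sum_zb_z\frac{\pi_{zU_j}-1/d}{q_{U_j}},\qquad b_z=\tfrac12g(y)\,\partial_{v_y}w_z .$$

Here we used $\sum_zb_z=0$. The bounds (A.11) and (A.12) are unchanged. It remains to bound the posterior mean of $\Psi_y$.

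Differentiating $w_z$ gives

$$|b_z|\le\frac{|g(y)|}m\Big\{\int_z|gv_y|+w_z\int_\Omega|gv_y|\Big\}.$$

By (A.9), $\int|v_y|\le C$, and the inequalities of Hölder and Minkowski,

$$\sum_z(Eb_z^4)^{1/4}\le CL^2/m=C/V.\tag{A.13}$$

Let $\Gamma_z=\operatorname{diag}(\pi_z)-\pi_z\pi_z^T$. For a polynomial $\Phi$ in $\pi_z$,

$$aE\{(\pi_{zu}-1/d)\Phi\}=E\sum_{u'}\Gamma_z(u,u')\frac{\partial\Phi}{\partial\pi_{zu'}}.\tag{A.14}$$

For a monomial with exponents $e_u$, this is the Dirichlet moment relation $(a+\sum_{u'}e_{u'})E(\pi_{zu}\Phi)=(a/d+e_u)E\Phi$. The general case follows by linearity.

Hold $g$ and the data fixed, and apply (A.14) with $u=U_j$ and $\Phi=\ell/q_{U_j}$. We find that $\Psi_y$ has the same posterior mean as

$$\Psi_y'=\frac1{4a}\Bigg\{\sum_{j>n}\sum_{i\le n}\frac{b_{z_i}\Gamma_{z_i}(U_j,U_i)}{q_{U_j}\,q_{U_i|z_i}}+\sum_{\substack{j,j'>n\\j\ne j'}}\frac{\sum_zb_zw_z\Gamma_z(U_j,U_{j'})}{q_{U_j}\,q_{U_{j'}}}\Bigg\}.$$

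The rows and columns of $\Gamma_z$ sum to zero. Given $g$ and $\pi$, each summand therefore has mean zero in either of its two sampling units when the other is fixed. Summands belonging to different unordered pairs of units are thus uncorrelated.

Use $q_u\ge1/(2d)$, $q_{u'|z}\ge\pi_{zu'}/2$ and

$$\sum_{u,u'}\Gamma_z(u,u')^2/\pi_{zu'}=1-|\pi_z|^2\le1 .$$

A summand of the first kind then has second moment at most $4dE\sum_zw_zb_z^2$. By (A.13), this is at most $Cd/V^3$.

For the second kind, $0\preceq\Gamma_z\preceq\operatorname{diag}(\pi_z)$, so the Frobenius norm satisfies $E\|\Gamma_z\|_F^2\le E|\pi_z|^2\le1/d+1/a$. By (A.13), independence of $g$ and $\pi$, and $d\le aV$, the second moment is at most

$$4d^2E\Big\|\sum_zb_zw_z\Gamma_z\Big\|_F^2\le\frac{Cd^2}{V^4}\Big(\frac1d+\frac1a\Big)\le\frac{Cd}{V^3}.$$

There are at most $Cm^2$ summands. Hence

$$E(\Psi_y')^2\le\frac{Cm^2d}{a^2V^3}=C .$$

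Integrating over $\Omega$ and using (A.11) and (A.12), we again obtain $m^2E\|\hat f-E(f\mid\text{data})\|^2\le CV$.

*Step 4: the average oracle gain.* Put $J_z=K*(f1_z)-w_zK*f$. These functions sum to zero, so

$$W_u:=q_u(\mu_u-\mu)=\frac12\sum_z(\pi_{zu}-1/d)J_z .$$

The function $K*K$ is bounded below on $[-1,1]^p$, so $\|K*(f1_z)\|^2\ge cw_z^2$. It follows that

$$w_z^2(c-\|f\|^2)\le\|J_z\|^2\le Cw_z^2 .$$

We have $\sum_zw_z^2\ge1/|\Omega|$ and $\|f\|^2=O_*(1/V)$. For large $m$, therefore,

$$E\sum_z\|J_z\|^2\asymp\frac1V,\qquad E\sum_zw_z\|J_z\|^2\le\frac C{V^2}.$$

The variable $\pi_{zu}$ has variance $\sigma^2=(d-1)/\{d^2(a+1)\}$. Its third central moment is $2\sigma^2(1-2/d)/(a+2)\le2\sigma^2/a$. Since $q_u=1/d+\frac12\sum_zw_z(\pi_{zu}-1/d)$, independence over the cubes gives

$$E\|W_u\|^2\asymp\frac{\sigma^2}V,\qquad E(q_u\|W_u\|^2)\le C\sigma^2\Big(\frac1{dV}+\frac1{aV^2}\Big)\le\frac{C\sigma^2}{dV}.$$

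By Cauchy–Schwarz,

$$E\sum_u\frac{\|W_u\|^2}{q_u}\ge\sum_u\frac{(E\|W_u\|^2)^2}{E(q_u\|W_u\|^2)}\ge\frac{cd^2\sigma^2}V\ge\frac{cd}{aV}=\frac{c(dV)^{1/2}}m .$$

The left side is $m^2EG/\nu$, and $\nu\ge m/(2C_0)$. Thus $EG\ge c(dV)^{1/2}/m^2$. □

**Proof of Corollary 1.** Suppose $V\le d\le m^2/V$ and $\Delta\ge\lambda G$ at all balanced laws. Averaging over the prior of Theorem 2(ii) gives $\lambda\le C(V/d)^{1/2}$. For $d<V$ this bound is trivial. For $d>m^2/V$, use laws carried by $\lfloor m^2/V\rfloor$ of the strata to obtain $\lambda(d)\le CV/m$. Since $G_\infty\ge G$, the same laws give $\lambda_\infty\le CV/m$. This proves all the upper bounds.

For the lower bound in (i), apply Theorem 1(ii) with $\theta=22d/(c_KV)$ if this is less than one. Otherwise the bound is trivial.

For (ii), take $\theta=1/2$ in Theorem 1(i). At a balanced law with $d\le n$ and $n\ge4$, we have $(1-q_u)^{r-1}\le e^{-(r-1)/(2n)}\le e^{-1/10}$. Hence $G_*\ge(1-e^{-1/10})G$, while $s\asymp\min\{1,(V/d)^{1/2}\}$.

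For (iii), the same estimator has $\Delta\ge\delta/2\ge(c_KV/2m)\,G_\infty$, because $G_\infty\le\kappa/m$. □

**Proof of Corollary 2.** By Theorem 1(ii) and Plancherel's identity,

$$\frac{m^2}\nu\Delta(\tilde f)\ge(1-\theta)\int|k(ht)|^2\,E\big|E(e^{it\cdot Y}\mid U)-\varphi(t)\big|^2 .$$

Here $\theta\to0$ and $k(ht)\to1$. By martingale convergence, the expectation tends to $E|E(e^{it\cdot Y}\mid X)-\varphi(t)|^2$ for each $t$. Fatou's lemma and Plancherel's identity show that the lower limit is at least $E\|f_{Y|X}(\cdot\mid X)-f\|^2$, which is the stated integral. □
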